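\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newcommand{\rn}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
\right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}_\infty}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\Oh}{\widehat{\Omega}_{gl}}
\newcommand{\bF}{\widehat{\beta}_{FGLasso}}
\newcommand{\bG}{\widehat{\beta}_{GLS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

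\title[Asymptotic Normality of the FGLasso Estimator]
{A Short Proof of Asymptotic Normality in High-Dimensional Seemingly Unrelated Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\citet{tcm} estimate a system of $N$ seemingly unrelated regressions (SUR) from $T$ periods by generalized least squares (GLS) with graphical lasso weights. Their main theorem says that linear combinations of this FGLasso estimator have the same normal limit as those of infeasible GLS. The proof rests on the support recovery theorem of \citet{rwry}. We give a short proof that includes support recovery and uses no primal--dual witness, series expansion or fixed point theorem. The comparison with GLS takes one application of the Cauchy--Schwarz inequality. The argument needs only $D_N^2N\log N/T\to0$, where $D_N$ is the row sparsity of the precision matrix. This is weaker than the original rate condition.
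\end{abstract}

\maketitle

\section{Introduction}

In a SUR system, $N$ regressions are linked through the covariance matrix $\Sigma$ of their errors. The GLS estimator of \citet{zellner} exploits the link by weighting with $\Omega=\Sigma^{-1}$, which is hard to estimate when $N$ is large. \citet{tcm}, henceforth TCM, take $\Omega$ to be sparse and estimate it by the graphical lasso. Their Theorem 3.1 states that the resulting FGLasso estimator is asymptotically normal with the GLS variance.

The existing proof has two layers. The first is the theorem of \citet{rwry} that the graphical lasso selects no false edge and is accurate entry by entry. To prove it, one solves a second problem restricted to the true edges, expands a matrix inverse in a power series, locates the restricted solution by Brouwer's theorem, and verifies strict dual feasibility. The later treatments of \citet{vdg} and \citet{gknw} also use a fixed point argument. The second layer consists of seven lemmas in TCM, which carry the error in $\Omega$ separately through the two factors of the GLS formula.

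This paper shortens both layers. For the first, the optimality condition of the graphical lasso already bounds the error in the \emph{inverse} of the estimate. This makes the linearization remainder a small multiple of the row norm of the estimation error. It follows that the row norm, if it is at most a certain constant, is strictly below that constant. As the noise and the penalty are raised together from zero, the row norm therefore never reaches it. For the second layer, we subtract the normal equations of the two estimators and use the fact that GLS residuals have smaller covariance than the errors. No inverse has to be perturbed, and no upper bound on the second moments of the regressors is needed.

The proof also supplies three steps that TCM leave out. It allows for the use of residuals in place of errors in the graphical lasso. It compares the estimators in the Euclidean norm, as a general linear combination requires. And it verifies the conditions of the central limit theorem. Beyond elementary facts, we quote only Bernstein's inequality and the Lindeberg--Feller theorem.

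Several ingredients are borrowed. The Schur complement step in the proof of Lemma \ref{lem.gl} is the direct argument that the linear lasso has no false positives; see \citet{vdgb} and \citet[Chapter 7]{bvdg}. The bound on the inverse is the dual constraint of \citet{bed}, and \citet{cll} combine a constraint of this kind with a matrix product identity for a different estimator. The deformation from zero is the continuity method familiar from differential equations \citep[Section 1.3]{tao}. What we add is their combination for the graphical lasso, and the short passage from there to the limit law.

Section 2 sets out the model and the estimators. Section 3 states the results and notes where the hypotheses printed in TCM need a correction or an interpretation. Section 4 concludes. The proofs and an example are in the appendices.

\section*{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. The largest absolute entry of $A$ is $\|A\|_\infty$, the sum of its absolute entries is $\|A\|_1$, and its largest absolute row sum is $\rn{A}$. For symmetric $A$ we have $\|A\|\le\rn{A}$ and $\|BA\|_\infty\le\|B\|_\infty\rn{A}$. The semidefinite order is $\preceq$. Limits are taken as $N,T\to\infty$, the arrow $\Rightarrow$ is convergence in distribution, and ``wpa1'' means with probability approaching one. The letter $C$ stands for constants that do not depend on $N$ or $T$.

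\section{Setup}

\subsection{SUR model}
The equations are
\[
Y_{it}=X_{it}'\beta_i+U_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,
\]
with $X_{it}\in\R^K$ and $K$ fixed. Put $\beta=(\beta_1',\dots,\beta_N')'$. For period $t$, let $U_t=(U_{1t},\dots,U_{Nt})'$ and $X_t=\diag(X_{1t},\dots,X_{Nt})\in\R^{KN\times N}$. Bold letters denote stacking over time, so equation $i$ reads $\bY_i=\bX_i\beta_i+\bU_i$ with $\bX_i\in\R^{T\times K}$. The whole system is $\bY=\bX\beta+\bU$ with $\bX=\diag(\bX_1,\dots,\bX_N)$.

\begin{assumption}[\bf Model]\label{a.model}
The matrix $\bX$ has full column rank, $\E(U_t\mid\bX)=0$, and $\E(U_tU_t'\mid\bX)=\Sigma\succ0$.
\end{assumption}

\subsection{Estimators}
Let $P_i$ be the orthogonal projection onto the column space of $\bX_i$. The sample covariance matrix $\Sh$ of the OLS residuals has entries $\Sh_{ij}=T^{-1}\bU_i'(I-P_i)(I-P_j)\bU_j$. The graphical lasso with penalty $\lambda>0$ is
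\begin{equation}\label{e.gl}
\Oh=\argmin_{\Theta=\Theta'\succ0}\big\{\tr(\Theta\Sh)-\log\det\Theta+\lambda\|\Theta\|_{1,\mathrm{off}}\big\},
\qquad \|\Theta\|_{1,\mathrm{off}}=\sum_{i\ne j}|\Theta_{ij}|.
\end{equation}
For a weight matrix $\Theta\succ0$, let
\[
\widehat\beta(\Theta)=[\bX'(\Theta\otimes I_T)\bX]^{-1}\bX'(\Theta\otimes I_T)\bY .
\]
With $\Omega=\Sigma^{-1}$, the two estimators are $\bG=\widehat\beta(\Omega)$ and $\bF=\widehat\beta(\Oh)$.

\section{Asymptotic Properties of FGLasso Estimator}

\subsection{Properties of $\Oh$}
Let $S=\{(i,j):\Omega_{ij}\ne0\}$, a set that contains the diagonal. We regard $N\times N$ matrices as vectors indexed by ordered pairs, so that $\Gamma=\Sigma\otimes\Sigma$ maps $M$ to $\Sigma M\Sigma$. Subscripts $S$ and $S^c$ select subvectors and submatrices.

\begin{assumption}\label{a.gl}
There are constants $\sigma,\kappa_\Sigma,\kappa_\Gamma$ and $\alpha\in(0,1]$, free of $N$ and $T$, for which the following hold.
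\begin{itemize}
\item[(i)] No row of $\Omega$ has more than $D_N$ nonzero entries.
\item[(ii)] Given $\bX$, the $U_t$ are i.i.d., and $\E(e^{sU_{it}/\Sigma_{ii}}\mid\bX)\le e^{s^2\sigma^2}$ for all $i$ and all $s\in\R$.
\item[(iii)] $\|\Gamma_{eS}(\Gamma_{SS})^{-1}\|_1\le1-\alpha$ for every $e\in S^c$.
\item[(iv)] $\rn{\Sigma}\le\kappa_\Sigma$ and $\rn{(\Gamma_{SS})^{-1}}\le\kappa_\Gamma$.
\item[(v)] $\lambda=c_\lambda\sqrt{\log N/T}$ for a constant $c_\lambda\ge8c_1/\alpha$, where $c_1>0$ is any constant for which the concentration bound \eqref{e.c1} holds.
\end{itemize}
\end{assumption}

This is Assumption 3.1 of TCM, with two details restored from the theorem of \citet{rwry} that they invoke. First, TCM print $\Omega\otimes\Omega$ for $\Gamma$, whereas that theorem concerns the Hessian $\Omega^{-1}\otimes\Omega^{-1}$. We treat this as a misprint. Second, TCM leave the penalty unspecified, and (v) is the choice made in that theorem. Some restriction is needed, because a very large penalty makes $\Oh$ diagonal and turns FGLasso into OLS.

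The following lemma is deterministic.

\begin{lemma}[\bf Graphical Lasso]\label{lem.gl}
Let Assumption \ref{a.gl}(i), (iii) and (iv) hold. Suppose that $\Sh\succeq0$ and $\lambda>0$ satisfy
\[
\|\Sh-\Sigma\|_\infty\le\alpha\lambda/4,\qquad 16\kappa_\Sigma\kappa_\Gamma D_N\lambda<\alpha .
\]
Then \eqref{e.gl} has a unique solution. It vanishes on $S^c$, and
\[
\|\Oh-\Omega\|_\infty\le2\kappa_\Gamma\lambda,\qquad \Oh\succeq(2\kappa_\Sigma)^{-1}I .
\]
\end{lemma}

\subsection{Asymptotic Properties of $\bF$}
The law of the regressor sequence $(X_t)_{t\ge1}$ may depend on $N$.

\begin{assumption}[\bf Regularity Condition]\label{a.x}
Let $W_{ij}=\E(X_{it}X_{jt}')$ and $H_{ij}=T^{-1}\bX_i'\bX_j-W_{ij}$.
\begin{itemize}
\item[(i)] The distribution of $X_t$ does not depend on $t$.
\item[(ii)] As $N,T\to\infty$, we have $H_{ij}\xrightarrow{p}0$ for any choice of $i,j\le N$, and $\max_i\|H_{ii}\|\xrightarrow{p}0$.
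\item[(iii)] $W_{ii}\succeq c_0I_K$ for all $i$, with a constant $c_0>0$.
\item[(iv)] $\|W_{ij}\|_\infty\le C_N<\infty$ for all $i,j$.
\end{itemize}
\end{assumption}

Parts (ii)--(iv) are the corresponding parts of Assumption 3.2 of TCM. As there, the limits in (ii) put no restriction on the relative growth of $N$ and $T$. We need the second limit only along the sample sizes under study. The indices $i,j$ may move with $N$, just as the vector $b$ below may.

Part (i) is how we read the expectation $\E(X_t\Omega X_t')$, with a free index $t$, in the theorem of TCM. It does not restrict serial dependence. Constancy of the second moments alone would not be enough: Section \ref{s.example} shows that the theorem is false under that reading. The bounds on $\Omega$ that TCM also assume are omitted, since they follow from Lemma \ref{lem.omega}.

\begin{proposition}[\bf Convergence Rate]\label{p.rate}
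Let Assumptions \ref{a.model}, \ref{a.gl} and \ref{a.x}(ii)--(iii) hold, and let $D_N^2\log N/T\to0$. Then
\[
\sqrt T\,\|\bF-\bG\|=\mathcal O_p\Big(D_N\sqrt{N\log N/T}\Big).
\]
\end{proposition}

From now on $b\in\R^{KN}$ is any nonrandom nonzero vector, possibly varying with $N$ and $T$, and
\[
v_b^2=b'\,[\E(X_t\Omega X_t')]^{-1}b .
\]
Since $v_b$ varies with $N$, we state convergence to $N(0,v_b^2)$ in standardized form.

\begin{proposition}[\bf Limit Law of the GLS Estimator]\label{p.gls}
Let Assumptions \ref{a.model}, \ref{a.gl} and \ref{a.x} hold, and let $N\log N/T\to0$. Then $b'\sqrt T(\bG-\beta)/v_b\Rightarrow N(0,1)$.
\end{proposition}

Together the two propositions give the main result.

\begin{theorem}[\bf Limit Law of $\bF$]\label{t.main}
Let Assumptions \ref{a.model}, \ref{a.gl} and \ref{a.x} hold, and let $D_N^2N\log N/T\to0$. Then
\[
\frac{b'\sqrt T(\bF-\beta)}{v_b}\Rightarrow N(0,1).
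\]
In particular, this holds for every unit vector $b$ when $C_N^{3/2}D_N^2\sqrt N\log N/\sqrt T\to0$, which is Theorem 3.1 of TCM.
\end{theorem}

\section{Conclusion}

The equivalence of FGLasso and GLS comes down to two exact identities, \eqref{e.id} for the precision matrix and \eqref{e.normal} for the coefficients. Working with them directly removes the witness construction, the fixed point argument and the perturbation of the GLS formula. It also removes the factor $C_N^{3/2}D_N\sqrt{\log N}$ from the rate condition. Like the original theorem, the result requires incoherence and $N/T\to0$.

\section{Appendix: Proof}

\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}\setcounter{lemma}{0}

\subsection*{Lemmas}

Call $\zeta$ \emph{$\tau$-sub-Gaussian} if $\E(e^{s\zeta}\mid\bX)\le e^{s^2\tau^2}$ for all $s$. Markov's inequality then gives $\PP(|\zeta|>u)\le2e^{-u^2/(4\tau^2)}$. Every $U_{it}$ is $\tau$-sub-Gaussian with $\tau=\sigma\kappa_\Sigma$. We use two textbook results.

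\emph{Bernstein's inequality} \citep[Sections 2.7--2.8]{ver}. Let $(\zeta_t,\chi_t)$, $t\le T$, be pairs of $\tau$-sub-Gaussian variables, independent over $t$ given $\bX$. Then $T^{-1}\sum_t\zeta_t\chi_t$ differs from its conditional mean by more than $u$ with probability at most $2\exp\{-cT\min(u^2/\tau^4,u/\tau^2)\}$, where $c>0$ is absolute. By a union bound over $(i,j)$, there is thus a constant $c_1$ such that, when $\log N/T\to0$,
\begin{equation}\label{e.c1}
\max_{i,j}|T^{-1}\bU_i'\bU_j-\Sigma_{ij}|\le c_1\sqrt{\log N/T}\qquad\text{wpa1}.
\end{equation}

\emph{The Lindeberg--Feller theorem}, in conditional form \citep[see][Section 3.2]{hh}. Let $\xi_1,\dots,\xi_T$ be independent and centered given $\bX$. Suppose that $T^{-1}\sum_t\E(\xi_t^2\mid\bX)\xrightarrow{p}1$ and that $T^{-1}\sum_t\E[\xi_t^2\one\{|\xi_t|>\epsilon\sqrt T\}]\to0$ for every $\epsilon>0$. Then $T^{-1/2}\sum_t\xi_t\Rightarrow N(0,1)$.

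\begin{lemma}\label{lem.omega}
Under Assumption \ref{a.gl}(iv), $\rn{\Omega}\le\kappa_\Omega:=\kappa_\Gamma\kappa_\Sigma$. Hence $\kappa_\Sigma^{-1}I\preceq\Omega\preceq\kappa_\Omega I$.
\end{lemma}

\begin{proof}
Let $e_i$ be the $i$th coordinate vector. The matrix $M=\Omega e_ie_i'$ vanishes on $S^c$, and $\Sigma M\Sigma=e_ie_i'\Sigma$. So $M_S=(\Gamma_{SS})^{-1}(e_ie_i'\Sigma)_S$. As $(\Gamma_{SS})^{-1}$ is symmetric, its absolute column sums are at most $\kappa_\Gamma$. Therefore $\|\Omega e_i\|_1=\|M\|_1\le\kappa_\Gamma\kappa_\Sigma$.
\end{proof}

\begin{lemma}\label{lem.noise}
Under Assumptions \ref{a.model} and \ref{a.gl}, if $\log N/T\to0$, then $\|\Sh-\Sigma\|_\infty\le\alpha\lambda/4$ wpa1.
\end{lemma}

\begin{proof}
Write $\|P_i\bU_j\|^2=\sum_{k\le K}(q_{ik}'\bU_j)^2$, where the $q_{ik}$ form an orthonormal basis of the column space of $\bX_i$. By independence over $t$, each of the $KN^2$ variables $q_{ik}'\bU_j$ is $\tau$-sub-Gaussian. A union bound gives $\max_{i,j}\|P_i\bU_j\|^2\le C\log N$ wpa1. On this event,
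\[
|T\Sh_{ij}-\bU_i'\bU_j|
=\big|(P_i\bU_i)'P_j\bU_j-(P_i\bU_i)'P_i\bU_j-(P_j\bU_i)'P_j\bU_j\big|\le3C\log N
\]
for all $i,j$. With \eqref{e.c1}, we get $\|\Sh-\Sigma\|_\infty\le\alpha\lambda/8+3C\log N/T$ wpa1, and the last term is $o(\lambda)$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem.gl}}

\begin{proof}
For $s\in[0,1]$, let $\Theta_s$ minimize
\[
F_s(\Theta)=(1-s)\tr(\Theta\Sigma)+s\big\{\tr(\Theta\Sh)+\lambda\|\Theta\|_{1,\mathrm{off}}\big\}-\log\det\Theta
\]
over $\Theta\succ0$. Thus $\Theta_0=\Omega$ and $\Theta_1=\Oh$.

\emph{Step 1: the path exists and is continuous.}
By Lemma \ref{lem.omega}, $\Sigma_{ii}\ge1/\kappa_\Omega>\lambda$, so $\Sh_{ii}>0$. For small $\epsilon>0$, the expression in braces is at least $\tr(\Theta\Sigma_\epsilon)$, where $\Sigma_\epsilon=(1-\epsilon)\Sh+\epsilon\diag(\Sh)\succ0$. Hence $F_s(\Theta)\ge\rho\tr\Theta-\log\det\Theta$ for some $\rho>0$ and all $s$. The right side has compact sublevel sets in $\{\Theta\succ0\}$, and $F_s(\Omega)$ is bounded in $s$. So minimizers exist and lie in one compact set. They are unique by strict convexity. If $s_n\to s$, every limit point of $\Theta_{s_n}$ minimizes $F_s$, so $\Theta_{s_n}\to\Theta_s$.

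\emph{Step 2: a bound on the error improves itself.}
Let $r=\alpha/(8\kappa_\Sigma)$. Fix $s>0$, put $\mu=s\lambda$ and $\Delta=\Theta_s-\Omega$, and suppose that $\rn{\Delta}\le r$. The first order condition is
\[
M:=\Theta_s^{-1}-\Sigma=s(\Sh-\Sigma)+\mu Z,
\]
where $Z$ is a subgradient of $\|\cdot\|_{1,\mathrm{off}}$ at $\Theta_s$. Thus $\|Z\|_\infty\le1$ and $\|M\|_\infty\le2\mu$. Also $\Delta_{S^c}'Z_{S^c}=\|\Delta_{S^c}\|_1$, because $\Delta$ and $\Theta_s$ agree on $S^c$. Multiplying $\Sigma\Delta=-M\Theta_s$ on the right by $\Sigma$ gives
\begin{equation}\label{e.id}
V:=\Sigma\Delta\Sigma=-M-M\Delta\Sigma .
\end{equation}
Consequently
\begin{equation}\label{e.V}
\|V+\mu Z\|_\infty\le\alpha\mu/4+2\mu r\kappa_\Sigma=\alpha\mu/2 .
\end{equation}
In vector form $V=\Gamma\Delta$. Eliminating $\Delta_S$ from this system leaves
\[
Q\Delta_{S^c}=V_{S^c}-\Gamma_{S^cS}(\Gamma_{SS})^{-1}V_S,
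\]
where $Q\succeq0$ is the Schur complement of $\Gamma_{SS}$ in $\Gamma$. Take the inner product with $\Delta_{S^c}$. By \eqref{e.V} and Assumption \ref{a.gl}(iii),
\[
0\le\Big[-1+\frac\alpha2+(1-\alpha)\Big(1+\frac\alpha2\Big)\Big]\mu\|\Delta_{S^c}\|_1=-\frac{\alpha^2}{2}\mu\|\Delta_{S^c}\|_1 .
\]
So $\Delta_{S^c}=0$, and then $\Delta_S=(\Gamma_{SS})^{-1}V_S$. It follows that
\[
\|\Delta\|_\infty\le2\kappa_\Gamma\lambda\qquad\text{and}\qquad\rn{\Delta}\le2\kappa_\Gamma D_N\lambda<r .
\]

\emph{Step 3: conclusion.}
The continuous function $s\mapsto\rn{\Theta_s-\Omega}$ starts at $0$, and by Step 2 it never equals $r$. It is therefore below $r$ at $s=1$, and Step 2 applies to $\Oh$. Finally, $\Oh\succeq(\kappa_\Sigma^{-1}-r)I\succeq(2\kappa_\Sigma)^{-1}I$.
\end{proof}

\subsection*{Proof of Proposition \ref{p.rate}}

\begin{proof}
By Lemma \ref{lem.noise} and $D_N\lambda\to0$, the conclusions of Lemma \ref{lem.gl} hold wpa1. Put $\Delta=\Oh-\Omega$. Let $\bR=\bY-\bX\bG$ and $\delta=\bX(\bF-\bG)$, with blocks $\bR_i$ and $\delta_i=P_i\delta_i$ in $\R^T$. The normal equations of the two estimators give $\delta'(\Omega\otimes I)\bR=0$ and $\delta'(\Oh\otimes I)(\bR-\delta)=0$. Subtracting,
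\begin{equation}\label{e.normal}
\delta'(\Oh\otimes I)\delta=\sum_{i,j}\Delta_{ij}\,\delta_i'P_i\bR_j .
\end{equation}
By Lemma \ref{lem.gl} and the Cauchy--Schwarz inequality, wpa1,
\[
\frac{\|\delta\|^2}{2\kappa_\Sigma}\le2\kappa_\Gamma\lambda\sqrt{D_N}\,\|\delta\|\,\Big(\sum_{(i,j)\in S}\|P_i\bR_j\|^2\Big)^{1/2}.
\]
The GLS residuals satisfy
\[
\E(\bR\bR'\mid\bX)=\Sigma\otimes I-\bX[\bX'(\Omega\otimes I)\bX]^{-1}\bX'\preceq\kappa_\Sigma I ,
\]
so $\E\|P_i\bR_j\|^2\le K\kappa_\Sigma$. The sum over $S$ is thus $\mathcal O_p(ND_N)$, and $\|\delta\|=\mathcal O_p(\lambda D_N\sqrt N)$. By Assumption \ref{a.x}(ii)--(iii), $T\|\bF-\bG\|^2\le2\|\delta\|^2/c_0$ wpa1.
\end{proof}

\subsection*{Proof of Proposition \ref{p.gls}}

\begin{proof}
\emph{Step 1: normalization.}
Replace $X_{it}$, $\beta_i$ and $b_i$ by $W_{ii}^{-1/2}X_{it}$, $W_{ii}^{1/2}\beta_i$ and $W_{ii}^{-1/2}b_i$. This leaves $\Sh$, $v_b$ and $b'(\widehat\beta(\Theta)-\beta)$ unchanged. It multiplies $\|H_{ij}\|$ by at most $1/c_0$. We may therefore assume that $W_{ii}=I_K$ and, after rescaling $b$, that $v_b=1$. Define
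\[
A=\frac1T\sum_tX_t\Omega X_t',\qquad \bar A=\E A,\qquad B=\frac1{\sqrt T}\sum_tX_t\Omega U_t,\qquad a=\bar A^{-1}b .
\]
Now $\E\|X_t'z\|^2=\|z\|^2$ for all $z$, so Lemma \ref{lem.omega} gives $\kappa_\Sigma^{-1}I\preceq\bar A\preceq\kappa_\Omega I$. Since $a'\bar Aa=b'\bar A^{-1}b=1$,
\begin{equation}\label{e.ab}
\|a\|^2\le\kappa_\Sigma,\qquad\|b\|^2\le\kappa_\Omega .
\end{equation}

\emph{Step 2: the variance.}
The event $G=\{\max_i\|H_{ii}\|\le1/2\}$ holds wpa1. On $G$ we have $A\succeq(2\kappa_\Sigma)^{-1}I$, and $\|H_{ij}\|\le3/2+1$ by the Cauchy--Schwarz inequality. By Assumption \ref{a.x}(ii) and bounded convergence, $\eta:=\max_{i,j}\E[\one_G\|H_{ij}\|^2]\to0$. The vector $g=(A-\bar A)a$ has blocks $g_i=\sum_j\Omega_{ij}H_{ij}a_j$, so by Lemma \ref{lem.omega},
\[
\E[\one_G\|g\|^2]\le\kappa_\Omega\sum_{i,j}|\Omega_{ij}|\,\eta\,\|a_j\|^2\le\kappa_\Omega^2\kappa_\Sigma\,\eta\to0 .
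\]
We have $b'\sqrt T(\bG-\beta)=b'A^{-1}B=a'B-g'A^{-1}B$ and $\E(BB'\mid\bX)=A$. The term $g'A^{-1}B$ has conditional second moment $g'A^{-1}g\xrightarrow{p}0$, so it is negligible. The other term is $a'B=T^{-1/2}\sum_t\xi_t$ with $\xi_t=a'X_t\Omega U_t$. Its conditional variance is $a'Aa=1+a'g\xrightarrow{p}1$. Only Lindeberg's condition remains.

\emph{Step 3: Lindeberg's condition.}
Choose integers $m\to\infty$ with $m\le N$ and $mN\log N/T\to0$. Let $J_i=m^{-1}\sum_{t\le m}\|X_{it}\|^2$, which has mean $K$. If $\|X_{it}\|^2>2Km$ for some $t\le m$, then $J_i>2K$. By Assumption \ref{a.x}(i), for every $t$,
\[
\E\big[\|X_{it}\|^2\one\{\|X_{it}\|^2>2Km\}\big]\le\E[J_i\one\{J_i>2K\}]\le2\E(J_i-K)_+=2\E(K-J_i)_+ .
\]
Let $\theta$ be the maximum of the right side over $i$. Assumption \ref{a.x}(ii) at sample size $m$ and bounded convergence give $\theta\to0$.

Define $\zeta_t$ like $\xi_t$, but with each $X_{it}$ set to zero when $\|X_{it}\|^2>2Km$. Since $\Omega U_t$ has conditional covariance $\Omega$, we have $\E(\xi_t-\zeta_t)^2\le\kappa_\Omega\kappa_\Sigma\theta$. Moreover $\zeta_t=w'U_t$ for a function $w$ of $X_t$ with
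\[
\|w\|_1^2\le N\|w\|^2\le2K\kappa_\Omega^2\kappa_\Sigma\,Nm .
\]
Jensen's inequality with weights $|w_i|/\|w\|_1$ gives $\E(e^{s\zeta_t}\mid\bX)\le e^{s^2\tau^2\|w\|_1^2}$. Hence $\PP(|\zeta_t|>u)\le2e^{-u^2/L}$ with $L=CNm$. Integrating this tail,
\[
\E[\zeta_t^2\one\{|\zeta_t|>u\}]\le2(u^2+L)e^{-u^2/L}\le4Le^{-u^2/(2L)} .
\]
For real $x,y$ we have $(x+y)^2\one\{|x+y|>2u\}\le4x^2\one\{|x|>u\}+4y^2$, as one sees by comparing $|x|$ with $|y|$. So for every $\epsilon>0$ and every $t$,
\[
\E[\xi_t^2\one\{|\xi_t|>2\epsilon\sqrt T\}]\le16Le^{-\epsilon^2T/(2L)}+4\kappa_\Omega\kappa_\Sigma\theta .
\]
The right side tends to zero, because $L\le CN^2$ and $T/(L\log N)\to\infty$.
\end{proof}

\subsection*{Proof of Theorem \ref{t.main}}

\begin{proof}
Normalize as in Step 1 of the last proof. By \eqref{e.ab} and Proposition \ref{p.rate},
\[
|b'\sqrt T(\bF-\bG)|=\mathcal O_p\Big(D_N\sqrt{N\log N/T}\Big)=o_p(1).
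\]
Proposition \ref{p.gls} now gives the limit law. The rate condition of TCM implies $D_N^2N\log N/T\to0$, since $C_N\ge c_0$ and $D_N\ge1$.
\end{proof}

\section{Appendix: The Role of Assumption \ref{a.x}(i)}\label{s.example}

This example is not part of the proof. It shows that the limit law can fail if the regressors are only required to have second moments that are constant in $t$.

Let $K=1$, let $N$ be even, and let $T=N^3$. Divide time into the blocks $((k-1)^3,k^3]$, $k\ge1$. In each block draw one period uniformly at random. Let $x_t$ be the square root of the block length at that period, and zero at the other periods. Set $X_{it}=(-1)^ix_t$. Then $\E x_t^2=1$ for every $t$ and $n^{-1}\sum_{t\le n}x_t^2\to1$. So Assumption \ref{a.x}(ii)--(iv) holds with $W_{ij}=(-1)^{i+j}$ and $C_N=1$.

Let the $U_t$ be i.i.d.\ and independent of the regressors. With probability $1/N$, let $U_t=\pm(1,\dots,1)'$ with a fair sign. Otherwise let $U_t$ be uniform on the vectors in $\{-1,1\}^N$ whose entries sum to zero. Then $\Sigma=I$. Assumptions \ref{a.model} and \ref{a.gl} hold with $D_N=1$ and $\lambda$ as in (v), and the rate condition of TCM is met. For $b_i=(-1)^i/\sqrt N$ we have $v_b=1$ and
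\[
b'\sqrt T(\bG-\beta)=\frac1{\sqrt{NT}}\sum_tx_t\sum_iU_{it}.
\]
Only $N$ of the $x_t$ with $t\le T$ are nonzero. This statistic is therefore zero with probability at least $(1-1/N)^N\to e^{-1}$, so it does not converge to $N(0,1)$. By Proposition \ref{p.rate}, neither does $b'\sqrt T(\bF-\beta)$.

The failure needs unbounded regressors. For uniformly bounded regressors the truncation in Step 3 above is eventually inactive, and the proof goes through with constant second moments alone.

\end{document}
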